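# Beyond Price Experiments: Consumer Surplus Evaluation via Virtual Price Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits based on cumulative propensity weights (Bian, Biggs, Gao and Qi, 2026) need randomized prices and access to every feature that determined them. A successful pricing algorithm gradually stops randomizing, and its features are often private. We show that the seller's own optimization can replace both requirements. We use the additive valuation model of contextual pricing, with arbitrary hidden features and an unknown log-concave noise distribution. The auditor sees only prices and purchases. When prices maximize profit and have a positive density on an interval, consumer surplus is the average purchase weighted by the Myerson virtual value of the *price* distribution. The formula is exact up to the profit $\tau$ from the least profitable customer, and we give the sharp identified set for every price distribution. Our main result covers any adaptive algorithm that forgoes, on average, a fraction $\varrho$ of the profit attainable from each customer. When optimal prices fill an interval, the minimax error from $n$ transactions is of order $\tau+\varrho^{1/3}+n^{-1/2}$. A regularity condition improves it to $\tau+\varrho^{1/2}+n^{-1/2}$. A second estimator needs no regret bound and also recovers how surplus is distributed among customers.

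## 1 Introduction

A regulator who examines a personalized pricing algorithm wants to know how much surplus customers keep and which customers keep it. The difficulty is that valuations are never recorded. Bian et al. (2026) address it by reweighting purchases at randomized prices. Their estimators rest on two conditions. Ignorability requires the auditor to observe everything that links prices to valuations. Overlap requires every type of customer to be offered every price.

Both conditions are hard to meet for the algorithms of most concern. Such algorithms use proprietary features, and they learn. As Section 3.1 shows, uniform overlap forces the seller to lose a fixed share of profit forever. An algorithm that has finished learning charges each customer one price, chosen with information the auditor lacks. Its log is as confounded as a log can be.

We show that this log can still determine consumer surplus. A profit-maximizing price reveals the slope of demand at the point the seller chose. If hidden features shift demand in parallel, different customers reveal different points on one curve. Purchases then *rise* with price, and surplus equals revenue minus the area under this rising curve. Specifically, if prices have distribution function $H$ and density $h$, and some customers are barely profitable, then

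$$
\mathcal S=\mathbb E\left[\left(P-\frac{1-H(P)}{h(P)}\right)Y\right].\tag{1}
$$

We call the factor in parentheses the virtual price weight (VPW).

Identity (1) does not by itself give an audit, because real algorithms make mistakes. The mistakes may depend on hidden features and past purchases, and they may be placed where they distort the audit most. The logged prices need not even have a density. Our main result, Theorem 2, determines how much information survives. If the algorithm forgoes a fraction $\varrho$ of attainable profit, the unavoidable error is of order $\varrho^{1/3}$ in general and $\varrho^{1/2}$ in regular markets. A sequential weighting estimator attains these rates together with the parametric sampling error $n^{-1/2}$. It uses no features, propensities, instruments or knowledge of how the algorithm works.

To address fairness, we give a second estimator based on isotonic regression. It recovers the surplus of any group and, in regular markets, the expected surplus of individual customers. Its rates do not depend on the number of hidden features. Finally, we establish efficient inference when the seller optimizes exactly.

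## 2 Related Work

### 2.1 Consumer Surplus Estimation

Nonparametric welfare analysis usually starts from exogenous price variation (Bhattacharya, 2015), which field experiments can supply (Dubé and Misra, 2023). Lewbel (1997) used inverse density weights to recover moments of a latent variable from binary responses. Bian et al. (2026), the closest work to ours, develop weighting and doubly robust estimators for the surplus of pricing policies. They also use log-concavity to bound surplus when overlap fails, while retaining ignorability.

Without restrictions across customers, price discrimination is compatible with a wide range of welfare outcomes (Bergemann, Brooks and Morris, 2015). Thereze and Vaidya (2026) bound the change in surplus that is consistent with prices and quantities observed across segments. We impose a restriction across customers, and in return obtain point identification and optimal rates.

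### 2.2 Inference from Optimizing Behavior

The economics behind (1) is classical. A monopolist's markup equals the derivative of consumer surplus with respect to quantity (Weyl and Fabinger, 2013; Armstrong and Vickers, 2018). Parallel demand shifts trace out a supply relation (Bresnahan, 1982). Baqaee, Farhi and Sangani (2024) recover a common demand curve from a cross-section of firms, and MacKay and Miller (2025) use supply restrictions in place of instruments. Formula (1) involves the virtual value of Myerson (1981) and resembles the bid inversion of Guerre, Perrigne and Vuong (2000).

Nekipelov, Syrgkanis and Tardos (2015) replaced equilibrium by low regret in the econometrics of auctions. Hartline, Long and Zhang (2024) use regret to audit collusion. Algorithms with sublinear regret in additive valuation models include those of Javanmard and Nazerzadeh (2019), Fan, Guo and Yu (2024) and Chai et al. (2026). We know of no earlier result on how accurately the price and purchase log of such an algorithm determines surplus.

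Our proofs adapt several known devices: predictable weights for adaptive data (Deshpande et al., 2018), multiscale matching (Ajtai, Komlós and Tusnády, 1984), isotonic regression (Robertson, Wright and Dykstra, 1988) and excess mass estimation (Müller and Sawitzki, 1991).

### 2.3 Organization

Section 3 states the model. Section 4 proves identification and defines the VPW estimator. Section 5 treats the distribution of surplus. Section 6 gives the statistical guarantees, and Section 7 concludes. The remaining proofs are in the appendices.

## 3 Problem Formulation

Customers $t=1,\dots,n$ arrive in sequence. Customer $t$ has features $U_t$ and valuation $V_t$. The seller posts $P_t\in[0,1]$, which may be any randomized function of $U_t$ and the history. The purchase indicator is $Y_t=\mathbb I(V_t\ge P_t)$. Prices and valuations are net of a known marginal cost. The auditor observes only $(P_t,Y_t)_{t\le n}$.

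**Assumption 1 (Parallel demand).** We have $V_t=g(U_t)-Z_t$. The pairs $(U_t,Z_t)$ are i.i.d., $Z_t$ is independent of $U_t$, and the distribution function $D$ of $Z_t$ is log-concave. The attainable profit $\Pi_t=\max_{p\ge0}pD(g(U_t)-p)$ is positive, and its maximizer $p_t^*$ is at most one.

The feature space, $g$ and $D$ are all unknown. The simulations of Bian et al. (2026) use valuations of this additive form. The maximizer is unique because log-profit is strictly concave. Let $H$ be the law of $p_t^*$ and put $\bar H(z)=\mathbb P(p_t^*>z)$. Write

$$
q_t=D(g(U_t)-P_t),\qquad q_t^*=D(g(U_t)-p_t^*)
$$

for the actual and optimal purchase probabilities. With $\mathbb P_n$ denoting the average over $t$, the target is

$$
\mathcal S_n=\mathbb P_n S_t,\qquad S_t=\mathbb E[(V_t-P_t)_+\mid U_t,P_t].
$$

The *relative regret* on customer $t$ is $\ell_t=1-P_tq_t/\Pi_t$. Pricing is *exact* if $P_t=p_t^*$ for all $t$. In that case we drop the index and write $\mathcal S=\mathbb E S_t$.

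### 3.1 Baseline Solution: Cumulative Propensity Weights

Suppose the auditor observes $U$, and prices have a conditional density $\pi_D(\cdot\mid U)$ that is positive over the range of valuations. Bian et al. (2026) show that surplus is then $\mathbb E[YF^{\pi_D}(P\mid U)/\pi_D(P\mid U)]$, where $F^{\pi_D}$ is the conditional distribution function.

The root-$n$ theory for their doubly robust estimator takes $\pi_D$ bounded below. Lemma 2 in Appendix A gives $\ell_t\ge c(P_t-p_t^*)^2$, so this forces regret to grow linearly in $n$. Under exact pricing the conditional density does not exist.

## 4 Virtual Price Weights Representation and Estimation

Let $Q$ be the quantile function of $D$. Let $\xi(u)=uQ'(u+)$, the inverse hazard rate of the valuation at purchase probability $u$. Define

$$
\gamma(p)=\big|\{u\in(0,1):\xi(u)\le p\}\big|,\qquad \Gamma(p)=\int_0^p\gamma(z)\,dz,
$$

where $|\cdot|$ is Lebesgue measure. The graph of $\gamma$ contains all the optimal choices.

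**Lemma 1.**

(i) The function $\xi$ is nondecreasing, and every distribution function $\gamma$ on $[0,\infty)$ arises from some log-concave $D$.

(ii) A pair $p>0$, $q\in(0,1]$ is the optimal price and purchase probability for some value of $g$ if and only if $\gamma(p-)\le q\le\gamma(p)$.

(iii) The customer's expected surplus at such a pair is $pq-\Gamma(p)$.

*Proof.* (i) The sets $\{(z,y):y\le\log D(z)\}$ and $\{(z,y):y\le0,\ Q(e^y)\le z\}$ coincide. So $D$ is log-concave exactly when $y\mapsto Q(e^y)$ is convex, and the right derivative of this map is $\xi(e^y)$. Given $\gamma$, take its quantile function as $\xi$ and set $Q(u)=\int_{1/2}^u\xi(v)\,dv/v$.

(ii) Maximizing $pD(g-p)$ is equivalent to maximizing $q(g-Q(q))$ and posting $p=g-Q(q)$. The latter objective has one-sided derivatives $g-Q(q)-\xi(q\pm)$, so it is concave. Optimality is therefore equivalent to $\xi(q-)\le p\le\xi(q+)$, with $\xi(1+)=\infty$. This is the stated condition, and $g=p+Q(q)$ realizes any such pair.

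(iii) By Fubini's theorem, the surplus is $\int_0^q(Q(q)-Q(u))\,du=\int_0^q\xi$. Also $\Gamma(p)=\int_0^1(p-\xi)_+=pq-\int_0^q\xi$. ∎

Under exact pricing, let $m(p)=\mathbb E[Y\mid P=p]$ and define

$$
m_-(z)=\operatorname{ess\,sup}\{m(P):P\le z\},\qquad m_+(z)=\operatorname{ess\,inf}\{m(P):P>z\},
$$

with values $0$ and $1$, respectively, when the event is null. For a function $f$, put $\Psi(f)=\mathbb E[PY]-\int_0^1\bar Hf$.

**Theorem 1.** Suppose Assumption 1 holds and pricing is exact.

(i) A law of $(P,Y)$ can arise if and only if $Pm(P)>0$ almost surely and $m_-\le m_+$. The latter condition says that the purchase rate is nondecreasing in price.

(ii) The identified set for $\mathcal S$ is exactly $[\Psi(m_+),\Psi(m_-)]$.

(iii) Suppose $P$ has a density $h$ that is positive on $[\underline p,\bar p]$ and zero elsewhere. Then

$$
\Psi(m_-)=\mathbb E[\varphi(P)Y],\qquad \varphi(p)=p-\bar H(p)/h(p),
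$$

and the identified set has length $\operatorname{ess\,inf}\Pi$.

*Proof.* Lemma 1 gives $\gamma(P-)\le m(P)\le\gamma(P)$, and hence $m_-\le\gamma\le m_+$. It also gives $\mathcal S=\mathbb E[PY]-\mathbb E\Gamma(P)=\Psi(\gamma)$. Together with $\Pi>0$, this proves necessity in (i) and the bounds in (ii).

Conversely, fix a law as in (i) and $\theta\in[0,1]$. Let $\gamma$ be the right-continuous version of $\theta m_++(1-\theta)m_-$ on $[0,1)$, and let $\gamma=1$ on $[1,\infty)$. Almost surely, $m_+(z)\le m(P)\le m_-(z')$ for all rationals $z<P<z'$. Thus $\gamma(P-)\le m(P)\le\gamma(P)$. Lemma 1 supplies a market that generates this law and has surplus $\theta\Psi(m_+)+(1-\theta)\Psi(m_-)$.

For (iii), $m_-=m_+=m=\gamma$ almost everywhere on $[\underline p,\bar p]$. Below $\underline p$ we have $m_-=0$ and $m_+=\gamma(\underline p)$. Therefore $\int\bar Hm_-=\mathbb E[Y\bar H(P)/h(P)]$, and the length is $\underline p\gamma(\underline p)=\operatorname{ess\,inf}\Pi$. ∎

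**Example 1.** Let $g(U)$ and $Z$ be uniform on $[0,1]$. The seller posts $P=g(U)/2$, so $m(p)=p$ and $\mathcal S=\mathbb E[P^2/2]=1/24$. The virtual price is $2P-1/2$, and $\mathbb E[(2P-1/2)Y]=1/24$. An auditor who mistook the price variation for randomization and applied cumulative propensity weights would report $1/12$.

If the auditor observes covariates $X$, Theorem 1 applies conditionally on $X$. The shape $D$ may then depend on $X$ arbitrarily, and only the hidden features must act as shifts. Part of the theorem survives even without this restriction.

**Proposition 1.** Let each $U$ have its own log-concave demand, with inverse hazard rate $\xi_U$. Suppose pricing is exact and the observed law satisfies Theorem 1(i).

(i) With no further restriction, the identified set is $[0,\mathbb E[PY]]$.

(ii) Suppose customers who are charged more have more dispersed valuations, so that $P'>P$ implies $\xi_{U'}\ge\xi_U$. Then the identified set is $[\Psi(m_+),\mathbb E[PY]]$.

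The upper limit is the known bound of surplus by profit under log-concavity (Anderson and Renault, 2003).

We now construct an estimator for a learning algorithm. It treats $\bar H(z)\,dz$ as a budget of weight and hands this budget to customers whose prices are near $z$. Each weight is capped, which limits the influence of mispriced customers. Each weight is also fixed before the purchase is seen, which protects against adaptivity.

Fix $\kappa\in(0,1]$, a power of two $\eta\in[n^{-1/2},1]$, and an integer $K\ge0$ with $4^K\eta\le1$. Put $\eta_k=2^k\eta$.

1. Let the budget $\lambda$ be the measure on $[0,1]$ whose density is the empirical survival function of the first $\lfloor n/4\rfloor$ prices. These customers receive $\omega_t=0$.
2. Divide the other customers into consecutive phases $k=0,\dots,K$. Phase $k<K$ has $n_k=\lfloor2^{-k/2}n/8\rfloor$ customers, and phase $K$ has the remaining $n_K\ge n/4$. In phase $k$, partition $[0,1]$ into bins of width $\eta_k$.
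3. A customer in phase $k$ receives the weight $\omega_t$ equal to the smaller of $12/(\kappa n_k)$ and the budget left in the bin containing $P_t$. Remove that mass proportionally from the bin.

The estimator is

$$
\widehat{\mathcal S}_{VPW}=\frac1n\sum_{t=1}^n(P_t-n\omega_t)Y_t.\tag{2}
$$

Later phases use wider bins to spend the budget in price ranges that the algorithm skipped.

## 5 Inequality-Aware Surplus

Bian et al. (2026) measure equity by averaging the $r$th power of each type's surplus, which requires estimating demand as a function of the features. In the setting of Theorem 1(iii) with $\operatorname{ess\,inf}\Pi=0$, a customer's expected surplus is a function of her price alone:

$$
\sigma(P)=Pm(P)-\int_{\underline p}^Pm(z)\,dz.
$$

The distribution of surplus across hidden types is therefore identified. The function $\sigma$ is nondecreasing, so customers who are charged more also keep more surplus.

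To estimate it, round each price down to a multiple $\tilde P_t$ of $1/M$, where $M=\lceil n^{1/3}\rceil$. Let $\hat m$ be the nondecreasing least squares fit of $Y_t$ on $\tilde P_t$. Extend it as a right-continuous step function that vanishes below the smallest $\tilde P_t$. To guard against a few stray low prices, let $\hat a$ minimize

$$
\mathbb P_n\mathbb I(P_t<a)-\kappa a/8
$$

over $a$ between zero and the median price. Define

$$
\hat\Gamma(p)=\int_0^p\hat m(z)\,\mathbb I(z\ge\hat a)\,dz,\qquad \hat\sigma(p)=p\,\hat m(p)-\hat\Gamma(p).\tag{3}
$$

## 6 Theoretical Analysis

### 6.1 Required Assumptions

**Assumption 2 (Price dispersion).** The law $H$ is supported on an unknown interval $[\underline p,\bar p]$, and $H(I)\ge\kappa|I|$ for each subinterval $I$. Moreover, $\operatorname{ess\,inf}\Pi\le\tau$.

**Assumption 3 (Regularity).** The distribution functions $\gamma$ and $H$ are $L$-Lipschitz on $\mathbb R$.

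Assumption 2 concerns differences between customers, so it requires no randomization. It allows atoms. The condition on $\gamma$ in Assumption 3 holds for linear, logit and probit demand, and it excludes stretches of constant hazard rate. We fix $\kappa\in(0,1]$ and $L\ge2$. Unless stated otherwise, constants depend only on these two numbers.

### 6.2 Minimax Rates

Let $\mathcal M$ contain all pairs of a market and a pricing algorithm that satisfy Assumptions 1 and 2 and $\mathbb E\,\mathbb P_n\ell_t\le\varrho$. Let $\mathcal M_{\rm reg}$ be the subclass that satisfies Assumption 3.

**Theorem 2.** For all $n\ge1$ and $\varrho,\tau\in[0,1]$,

$$
\text{(i)}\qquad\inf_{\widehat{\mathcal S}}\sup_{\mathcal M}\mathbb E|\widehat{\mathcal S}-\mathcal S_n|\asymp\tau+\varrho^{1/3}+n^{-1/2},
$$

$$
\text{(ii)}\qquad\inf_{\widehat{\mathcal S}}\sup_{\mathcal M_{\rm reg}}\mathbb E|\widehat{\mathcal S}-\mathcal S_n|\asymp\tau+\varrho^{1/2}+n^{-1/2}.
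$$

Estimator (2) attains (i) with $K=0$ and the smallest admissible $\eta\ge\varrho^{1/3}$. It attains (ii) with the smallest admissible $\eta\ge\varrho^{1/2}$ and the largest admissible $K$.

The square root reflects the flatness of profit at its maximum. The cube root has a different source. Where the hazard rate is constant, customers with very different purchase probabilities share an optimal price. Raising the price by up to $w$ for a fraction $w$ of them costs about $w^3$. It changes the observed purchase rate by a constant on an interval of length $w$, which changes the inferred surplus of everyone priced above that interval.

Regret is more often measured in money. For a fixed market, sublinear monetary regret implies vanishing relative regret, because $\mathbb E\ell_t\le\mathbb P(\Pi\le x)+\mathbb E[\Pi_t\ell_t]/x$ for every $x>0$. The sharp rate depends on how many customers are nearly worthless to the seller.

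**Corollary 1.** In the definition of $\mathcal M$, replace the regret condition by $\mathbb E\,\mathbb P_n(\Pi_t-P_tq_t)\le\varepsilon\le1$. Require also that $\mathbb P(\Pi\le x)\le C_0x^\alpha$ for all $x>0$, where $\alpha>0$ and $C_0\ge2\cdot16^\alpha$. The minimax error then lies between $c\,\varepsilon^{\alpha/(3\alpha+1)}$ and $C(\tau+\varepsilon^{\alpha/(3\alpha+1)}+n^{-1/2})$, where $C$ may depend on $C_0$.

### 6.3 Estimation without a Regret Bound

**Theorem 3.** The estimators in (3), which use neither $\varrho$ nor $L$, satisfy the following bounds.

(i) Let $G_t\in[0,1]$ be any function of $U_t$, such as a group indicator. Uniformly over $\mathcal M$,

$$
\mathbb E\Big|\mathbb P_n\,G_t\big(P_tY_t-\hat\Gamma(P_t)-S_t\big)\Big|\le C(\tau+\varrho^{1/3}+n^{-1/3}).
$$

(ii) Uniformly over $\mathcal M_{\rm reg}$,

$$
\mathbb E\,\mathbb P_n|\hat\sigma(P_t)-S_t|\le C(\tau+\varrho^{1/2}+n^{-1/3}).
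$$

When $\tau=0$, one procedure is thus consistent under every algorithm with sublinear regret. For the aggregate surplus, (i) is minimax once $\varrho\ge1/n$, and (ii) is minimax once $\varrho\ge n^{-2/3}$. Part (ii) also covers the inequality-aware surplus for $0<r\le1$, since

$$
|\mathbb P_n\hat\sigma(P_t)^r-\mathbb P_nS_t^r|\le(\mathbb P_n|\hat\sigma(P_t)-S_t|)^r.
$$

### 6.4 Asymptotic Normality

Let $\tilde m$ be the purchase rate on $\lceil n^{2/3}\rceil$ equal bins of $[0,1]$, set to zero on empty bins. Put $\widetilde{\mathcal S}=\mathbb P_n[P_tY_t-\int_0^{P_t}\tilde m]$.

**Theorem 4.** Suppose pricing is exact, Assumptions 1 and 2 hold with $\tau=0$, and $H$ has a density. Then $\sqrt n(\widetilde{\mathcal S}-\mathcal S)\to\mathcal N(0,\mathbb E\psi^2)$, where

$$
\psi=\sigma(P)+\varphi(P)(Y-m(P))-\mathcal S.
$$

If $m'$ exists and is bounded away from zero on $(\underline p,\bar p)$, then $\psi$ is the efficient influence function.

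## 7 Conclusions and Managerial Implications

Under parallel demand, an algorithm that prices well discloses its customers' surplus. A regulator can measure that surplus from prices, costs and purchases, without collecting personal data or ordering experiments. The guarantees also hold for a seller who chooses prices to mislead the audit. Beyond the baseline error $\tau+n^{-1/2}$, distorting the estimate by $w$ requires relative regret of order $w^3$, or $w^2$ in a regular market.

Our assumptions and those of Bian et al. (2026) are not nested. Their method allows arbitrary heterogeneity and any seller objective, so it is preferable when a full experiment is available. Ours requires approximate profit maximization, which the log alone cannot certify, as Appendix C shows. The results here are theoretical, and we have not evaluated the estimators on field data.

## Appendix A. Auxiliary Results

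All targets and estimators are bounded. In the upper bounds we may therefore assume that $n$ is large and discard events of probability $O(1/n)$. Given the history, $U_t$ and $P_t$, the residual $Y_t-q_t$ has mean zero. Put

$$
\delta_t=|P_t-p_t^*|+|q_t-q_t^*|,\qquad\bar\delta=\mathbb P_n\delta_t.
$$

**Lemma 2.** There is an absolute constant $C$ such that $\delta_t^2\le C\ell_t$. Moreover,

$$
|S_t-P_tq_t+\Gamma(p_t^*)|\le2\delta_t.\tag{4}
$$

Under Assumption 2, $\Gamma(\underline p)\le\tau$. If Assumption 3 also holds, then $\gamma(\underline p)^2\le L\tau$.

*Proof.* Since $p_t^*$ maximizes $\log p+\log D(g(U_t)-p)$, the concave second term has supergradient $-1/p_t^*$ there. With $x=P_t/p_t^*$, this gives $q_t\le q_t^*e^{1-x}$ and $1-\ell_t\le xe^{1-x}$.

If $\ell_t\le1/2$, then $x$ lies in a fixed compact subset of $(0,\infty)$, on which $1-xe^{1-x}\ge c(x-1)^2$. Hence $x$ and $q_t/q_t^*=(1-\ell_t)/x$ are both within $C\sqrt{\ell_t}$ of one. If $\ell_t>1/2$, use $\delta_t\le2$.

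Inequality (4) follows from Lemma 1(iii), because surplus is 1-Lipschitz in price. Since surplus is nonnegative, $\Gamma(\underline p)\le\Gamma(p_t^*)\le\Pi_t$. Under Assumption 3, $\gamma(\underline p)\le L\underline p$ and $\underline p\gamma(\underline p)\le\Pi_t$. ∎

*Proof of Proposition 1.* Apply Lemma 1 to each type. Its surplus $Pq^*-\Gamma_U(P)$ lies in $[0,Pq^*]$. Taking $q^*=m(P)$, with $\gamma_U=\theta m(P)$ on $[0,P)$ and $\gamma_U=1$ afterwards, gives surplus $(1-\theta)\mathbb E[PY]$. This proves (i).

For (ii), fix $z$, take two independent customers, and put $a(P')=\mathbb E[\gamma_{U'}(z)\mid P']$. On $\{z<P<P'\}$ we have $\gamma_{U'}(z)\le\gamma_U(z)\le q^*$, so $a(P')\le m(P)$. On $\{z<P'\le P\}$ we have $a(P')\le m(P')\le m(P)$. By independence, $a(P')\le m_+(z)$ almost surely on $\{P'>z\}$. Integrating over $z$ yields $\mathcal S\ge\Psi(m_+)$.

Let $\gamma^+$ be the function built in the proof of Theorem 1 with $\theta=1$. The choices $\gamma_U(z)=\theta\gamma^+(z)+(1-\theta)\mathbb I(z\ge P)$ and $q^*=m(P)$ satisfy the ordering and Lemma 1(ii). As $\theta$ varies, they attain the whole interval. ∎

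## Appendix B. Proof of Theorem 2 and Corollary 1: Upper Bounds

**Reduction.** Let $\Delta$ be the $L_1$ distance between $\bar H$ and the density of $\lambda$. Comparing logged prices with optimal prices gives $\mathbb E\Delta\le C(\mathbb E\bar\delta+n^{-1/2})$. Since $\mathbb E\Gamma(p_t^*)=\int\bar H\gamma$, inequality (4) gives

$$
\mathbb E\Big|\mathcal S_n-\mathbb P_nP_tY_t+\int\gamma\,d\lambda\Big|\le C(\mathbb E\bar\delta+n^{-1/2}).\tag{5}
$$

Let $\lambda_t$ be the part of the budget given to customer $t$, which has mass $\omega_t$. Let $\lambda_\infty$ be the unspent part. Then

$$
\sum_t\omega_tY_t-\int\gamma\,d\lambda=\underbrace{\sum_t\omega_t(Y_t-q_t)}_{T_1}+\underbrace{\sum_t\int(q_t-\gamma)\,d\lambda_t}_{T_2}-\underbrace{\int\gamma\,d\lambda_\infty}_{T_3}.
$$

Each $\omega_t$ depends only on $P_1,\dots,P_t$. Hence $T_1$ is a martingale sum, and $\mathbb ET_1^2\le\mathbb E\sum_t\omega_t^2$.

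**Unspent budget.** Call a bin *interior* if it lies in $[\underline p,\bar p]$. Call a customer in phase $k$ *stray* if $\delta_t>\eta_k/3$. Let $b_k$ be the fraction of that phase who are stray. Their total weight is at most $12b_k/\kappa$.

We work on the event that, in every phase $k$, every interior bin has at least $\kappa n_k\eta_k/6$ customers whose optimal price lies in its open middle third. There are at most $2\sqrt n$ bins in total, and each expected count is at least $\kappa n_k\eta_k/3\ge c\sqrt n$. By Chernoff's inequality, the event fails with probability $O(1/n)$.

Suppose an interior bin has budget left after phase $k$. Every customer priced in it during that phase received the full cap, and its budget was at most $\eta_k$. So fewer than $\kappa n_k\eta_k/12$ customers were priced in it. At least that many of its middle-third customers must be stray. Summing over bins,

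$$
\text{the interior bins with budget left after phase }k\text{ have total length at most }12b_k/\kappa.\tag{6}
$$

In particular,

$$
0\le T_3\le\frac{12b_K}{\kappa}+\Gamma(\underline p+\eta_K)+\int_{\bar p-\eta_K}^{\bar p}\bar H+\Delta.\tag{7}
$$

**Part (i).** Take $K=0$ and put $\beta(\eta)=\mathbb E\,\mathbb P_n\mathbb I(\delta_t>\eta/3)$. Since $\sum_t\omega_t\le1$ and $\omega_t\le C/n$, we have $\mathbb E|T_1|\le Cn^{-1/2}$.

If customer $t$ is not stray and $z$ lies in her bin, then $|z-p_t^*|<2\eta$. Lemma 1(ii) gives

$$
|q_t-\gamma(z)|\le\eta+\gamma(z+2\eta)-\gamma(z-2\eta).
$$

The measure $\sum_t\lambda_t$ has density at most one, so $|T_2|\le5\eta+12b_0/\kappa$. By (7) and Lemma 2, $T_3\le12b_0/\kappa+\tau+2\eta+\Delta$. Also $\mathbb Eb_0\le C\beta(\eta)$ and $\mathbb E\bar\delta\le\eta+2\beta(\eta)$. With (5), every admissible $\eta$ therefore satisfies

$$
\mathbb E|\widehat{\mathcal S}_{VPW}-\mathcal S_n|\le C(\tau+\eta+\beta(\eta)).\tag{8}
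$$

Lemma 2 gives $\beta(\eta)\le C\varrho/\eta^2$, which proves the upper bound in (i).

For Corollary 1, separate the customers with $\Pi_t\le\eta^{1/\alpha}$. This gives $\beta(\eta)\le C_0\eta+C\varepsilon\eta^{-2-1/\alpha}$. Now take the smallest admissible $\eta\ge\varepsilon^{\alpha/(3\alpha+1)}$ in (8).

**Part (ii).** Here $\varrho\le\eta^2$, $\eta_k\le2^{-k}$ and $\eta/4<\eta_K^2\le\eta$. By Lemma 2,

$$
\mathbb Eb_k\le\frac{Cn\varrho}{n_k\eta_k^2}\le C2^{-3k/2},\qquad \mathbb Eb_K\le C\eta.
$$

Let $W_k$ be the total weight given out in phase $k$. Customers who are not stray draw their weight from $[\underline p-2\eta_k,\bar p+2\eta_k]$. Applying (6) to phase $k-1$ gives $W_k\le C(b_{k-1}+b_k+\eta_k)$ for $k\ge1$. Since $W_0\le1$, we obtain $\mathbb EW_k\le C(2^{-3k/2}+\eta_k)$ for every $k$. Consequently,

$$
\mathbb E\sum_t\omega_t^2\le C\sum_k\frac{\mathbb EW_k}{n_k}\le\frac Cn,\qquad\sum_k\eta_k\mathbb EW_k\le C\eta.
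$$

The first bound gives $\mathbb E|T_1|\le Cn^{-1/2}$. Under Assumption 3, $q_t^*=\gamma(p_t^*)$, so

$$
|T_2|\le L\sum_t\omega_t\delta_t+L\sum_k\eta_kW_k.
$$

The Cauchy–Schwarz inequality and Lemma 2 give $\mathbb E|T_2|\le C(\sqrt\varrho+\eta)$.

In (7), $\Gamma(\underline p+\eta_K)\le\tau+\eta_K\sqrt{L\tau}+L\eta_K^2$, and the integral of $\bar H$ is at most $L\eta_K^2$. Thus $\mathbb ET_3\le C(\tau+\eta)$. Together with (5), this proves the upper bound in (ii). ∎

## Appendix C. Proof of Theorem 2 and Corollary 1: Lower Bounds

It suffices to obtain each term separately. If two admissible instances generate the same law of the log, the minimax error is at least half the difference between their values of $\mathbb E\mathcal S_n$. We specify markets through Lemma 1. The first three constructions lie in $\mathcal M_{\rm reg}$.

**The term $\tau$.** Let pricing be exact with $P$ uniform on $[1/2,1]$, and put $v=\tau/4$. For $p\ge1/2$, set $\gamma(p)=\min\{1,v+p-1/2\}$. On $[0,1/2]$, take either $\gamma(p)=(v+p-1/2)_+$ or $\gamma(p)=2vp$. The two logs have the same law, and the surpluses differ by $v/4-v^2/2\ge v/8$.

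**The term $n^{-1/2}$.** Let pricing be exact with $P$ uniform on $[0,1/2]$. Take $\gamma(p)=\min\{1,\theta p\}$ with $\theta\in\{1,1+1/(2\sqrt n)\}$. Then $\mathcal S_n=\theta\,\mathbb P_nP_t^2/2$. Given the prices, the Kullback–Leibler divergence between the two laws of the purchases is at most $1/4$. Le Cam's two-point inequality, applied conditionally, gives error at least $cn^{-1/2}$.

**The term $\varrho^{1/2}$.** Let $U$ be uniform on $[0,1/2]$ and $Z$ uniform on $[0,\theta]$. Put $g(U)=(1+\theta)U$, and let the seller post $P=U$. For every $\theta\in[1,2]$ the purchase probability is $P$, so the law of the log does not depend on $\theta$. The optimal price is $(1+\theta)U/2$, the relative regret is $((\theta-1)/(\theta+1))^2$, and the expected surplus is $\theta/24$. Compare $\theta=1$ with $\theta=1+\sqrt\varrho$.

**The term $\varrho^{1/3}$.** Fix $\alpha>0$ and $0<w\le1/16$. Put $v=w^{1/\alpha}/8$ and $u=(1/2+v)/2\in[1/4,5/16]$.

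In market 1, let $\gamma_1$ equal $0$ below $1/2$, equal $1/2$ on $[1/2,1)$, and equal $1$ afterwards. There are three groups of customers.

- Group A has mass $1/2$, with $p^*$ uniform on $(1/2,1)$ and $q^*=1/2$.
- Group B has mass $1/2-w$, with $p^*=1/2$ and $\mathbb P(q^*\le x\mid\text{B})=(4x)^\alpha$ for $0\le x\le1/4$.
- Group C has mass $w$, with $p^*=1/2$ and $q^*=ve^{2T}$, where the feature $T$ is uniform on $(0,w)$.

The seller prices A and B optimally and charges $1/2+T$ to C. Since $\xi=1/2$ on $(0,1/2)$, a customer in C buys with probability $q^*e^{-2T}=v$ and has surplus $v/2$. Her relative regret is $1-(1+2T)e^{-2T}\le2w^2$. The mean relative regret is therefore at most $2w^3$.

In market 0, let $\gamma_0=u$ on $[1/2,1/2+w)$ and $\gamma_0=\gamma_1$ elsewhere. Keep the optimal pairs of group B. Give the other customers $q^*=\gamma_0(p^*)$, where $p^*$ has density $2$ on $(1/2,1/2+w)$ and density $1$ on $(1/2+w,1)$. Let pricing be exact. Both markets satisfy Assumption 2 with $\tau=0$, and their logs have the same law.

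Every optimally priced customer in market $i$ has surplus $Pq-\Gamma_i(P)$. For group C, surplus exceeds this expression by $T(1/2-v)\le w/2$. Expected surplus in market 0 therefore exceeds that in market 1 by at least

$$
\mathbb E(\Gamma_1-\Gamma_0)(P)-\frac{w^2}2\ge\Big(\frac12-w\Big)\Big(\frac12-u\Big)w-\frac{w^2}2\ge\frac w{20}.
$$

Taking $w=\varrho^{1/3}/16$ completes the proof of Theorem 2.

Both markets also satisfy $\mathbb P(\Pi\le x)\le2(16x)^\alpha$. The mean monetary regret in market 1 is at most $2vw^3\le w^{3+1/\alpha}$. Taking $w=\varepsilon^{\alpha/(3\alpha+1)}/16$ completes the proof of Corollary 1. ∎

## Appendix D. Proof of Theorem 3: The Isotonic Estimator

We work on the event that every interval $I\subset[\underline p,\bar p]$ with $|I|\ge n^{-1/2}$ contains at least $\kappa n|I|/4$ optimal prices. Chernoff's inequality on cells of length $n^{-1/2}/4$ shows that this fails with probability $O(1/n)$.

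**Step 1: a comparison inequality.** Let

$$
\nu=\frac1n\sum_{j=0}^M\Big|\sum_t\mathbb I(\tilde P_t=j/M)(Y_t-q_t)\Big|.
$$

Each inner sum is a martingale sum, so $\mathbb E\nu\le\sqrt{(M+1)/n}\le Cn^{-1/3}$. For every nondecreasing $\phi$,

$$
\mathbb P_n(\hat m(\tilde P_t)-\phi(\tilde P_t))_+\le\mathbb P_n(q_t-\phi(\tilde P_t))_++\nu.\tag{9}
$$

Indeed, $\{\hat m>\phi\}$ meets each level set of $\hat m$ in an initial segment. The residuals $Y_t-\hat m(\tilde P_t)$ have a nonnegative sum on that segment, since otherwise lowering the fit there would reduce the squared error. Hence the sum of $\hat m-\phi$ over $\{\hat m>\phi\}$ is at most the sum of $Y_t-\phi$, which gives (9). The same argument applies to negative parts.

**Step 2: the lower endpoint.** Fix $\eta\ge1/M$, and let $b$ be the fraction of customers with $\delta_t>\eta$. We claim that

$$
|\hat a-\underline p|\le3\eta+16b/\kappa.\tag{10}
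$$

This is trivial if $b\ge1/2$. Otherwise the median price lies in $[\underline p-\eta,\bar p+\eta]$. Comparing $\hat a$ with the candidate $(\underline p-\eta)_+$ gives

$$
\mathbb P_n\mathbb I(P_t<\hat a)\le b+\kappa(\hat a-\underline p+\eta)/8.
$$

The left side is nonnegative, which bounds $\hat a$ from below. If $\hat a\ge\underline p+2\eta$, the left side is at least $\kappa(\hat a-\underline p-\eta)/4-b$, which bounds $\hat a$ from above. This proves (10).

**Step 3: part (i).** Take $\eta=\varrho^{1/3}+1/M$, so that $\mathbb Eb\le C\eta$. Put $\phi_\pm(z)=\gamma(z\pm3\eta)\pm\eta$. If $\delta_t\le\eta$, then $q_t\in[\phi_-(\tilde P_t),\phi_+(\tilde P_t)]$. Let $d_t$ be the distance from $\hat m(\tilde P_t)$ to this interval, plus $\mathbb I(\delta_t>\eta)$. By (9), $\mathbb P_nd_t\le3b+2\nu$.

Fix $z\in[\underline p+3\eta,\bar p-3\eta]$. Every customer with $p_t^*\in[z+2\eta,z+3\eta]$ satisfies

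$$
\hat m(z)\le\gamma(z+8\eta)+\eta+d_t,
$$

because either $z\le\tilde P_t\le z+5\eta$ or $d_t\ge1$. There are at least $\kappa n\eta/4$ such customers. Average over them and integrate over $z$, noting that each customer is used on a set of $z$ of length at most $\eta$. Together with the symmetric lower bound, this gives

$$
\int_{\underline p}^{\bar p}|\hat m-\gamma|\le C(\eta+\mathbb P_nd_t).
$$

By (10) and Lemma 2, $\sup_{p\le\bar p}|\hat\Gamma(p)-\Gamma(p)|\le\tau+C(\eta+b+\nu)$. Part (i) now follows from (4), because $\hat\Gamma$ is 1-Lipschitz and $\mathbb E|\mathbb P_nG_tP_t(Y_t-q_t)|\le n^{-1/2}$.

**Step 4: part (ii).** Put

$$
e=\hat m-\gamma,\qquad x_t=|e(\tilde P_t)|+L(\delta_t+1/M),\qquad w=\mathbb P_nx_t.
$$

Since $|q_t-\gamma(\tilde P_t)|\le L(\delta_t+1/M)$, inequality (9) gives $\mathbb Ew\le C(\sqrt\varrho+n^{-1/3})$. Also $|\hat m(P_t)-q_t|\le x_t$. By (4), it suffices to prove

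$$
\mathbb P_n|\hat\Gamma(p_t^*)-\Gamma(p_t^*)|\le C(\tau+w)+\|H_n-H\|_\infty,\tag{11}
$$

where $H_n$ is the empirical distribution function of the optimal prices.

Let $v_0=9\sqrt{Lw/\kappa}$ and $J=[\underline p+v_0,\bar p-v_0]$. If $J$ is empty, then $w\ge c$ because $\bar p-\underline p\ge1/L$, and (11) is trivial.

Otherwise, suppose that $z\in J$, $1/M\le v\le v_0$ and $e(z)>v$. Every customer whose optimal price lies in

$$
I_z=[z+v/(4L),\ z+v/(2L)]
$$

has $x_t\ge v/4$. Indeed, if $L(\delta_t+1/M)<v/4$, then $\tilde P_t\in[z,z+3v/(4L)]$. Since $\hat m$ is nondecreasing and $\gamma$ is Lipschitz, this gives $e(\tilde P_t)>v/4$.

These customers make up a fraction at least $\kappa v/(16L)$ of the sample. At $v=v_0$ this would give $w\ge81w/64$, which is impossible. Hence $e\le v_0$ on $J$.

For smaller $v$, choose a maximal $v/(2L)$-separated subset of $\{z\in J:e(z)>v\}$, with $N$ points. The set has measure at most $Nv/L$, and the $N$ intervals $I_z$ are disjoint. Its measure is therefore at most $(16/\kappa)\mathbb P_n\mathbb I(x_t\ge v/4)$. The same argument, with intervals to the left, treats $-e$. Integrating over $v$ gives $\int_J|e|\le Cw$.

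To the left of $J$, both $\hat m$ and $\gamma$ are at most $\gamma(\underline p)+(L+1)v_0$. Applying (10) with $\eta=\sqrt w$, for which $b\le\sqrt w$, gives $|\hat a-\underline p|\le C\sqrt w$. By Lemma 2, this region contributes at most

$$
\Gamma(\underline p)+C\sqrt w\,(\gamma(\underline p)+\sqrt w)\le C(\tau+w).
$$

The region to the right of $J$ contributes at most $\mathbb P_n(p_t^*-\bar p+v_0)_+\le Lv_0^2+\|H_n-H\|_\infty$. This proves (11). ∎

## Appendix E. Proof of Theorem 4: Asymptotic Normality

Let $\eta$ be the bin width and put $\bar H_n=1-H_n$. Since $\tau=0$, we have $\gamma=0$ below $\underline p$, and we may take $m=\gamma$. Then

$$
\widetilde{\mathcal S}-\mathcal S=(\mathbb P_n-\mathbb E)[PY-\Gamma(P)]-\int\bar H_n(\tilde m-m).
$$

Bins not contained in $[\underline p,\bar p]$ contribute $O(\eta)$ to the integral. On the other bins $B$, the counts satisfy $N_B=nH(B)(1+o_p(1))$ uniformly, by Chernoff's inequality. Since $m$ is monotone, its variation within these bins contributes at most $\eta$. Hence the integral equals

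$$
\mathbb P_n[\hat\omega(P_t)(Y_t-m(P_t))]+o_p(n^{-1/2}),
$$

where $\hat\omega=n\int_B\bar H_n/N_B$ on these bins and $\hat\omega=0$ elsewhere.

Let $h_\eta\ge\kappa$ be the bin average of $h$. On these bins, $\hat\omega=\bar H/h_\eta+o_p(1)$ uniformly. Lebesgue's differentiation theorem and bounded convergence give $\mathbb P_n(\hat\omega-\bar H/h)^2=o_p(1)$. Given the prices, the residuals are independent with mean zero. Replacing $\hat\omega$ by $\bar H/h$ therefore costs $o_p(n^{-1/2})$. Thus $\widetilde{\mathcal S}-\mathcal S=\mathbb P_n\psi+o_p(n^{-1/2})$, and the central limit theorem applies.

For efficiency, consider the paths $h(1+\theta a)$ and $m+\theta b$, where $a$ is bounded with mean zero and $b\in C_c^1(\underline p,\bar p)$. For small $|\theta|$, Theorem 1 shows that they remain in the model and that surplus remains point identified. Their scores

$$
a(P)+b(P)\frac{Y-m(P)}{m(P)(1-m(P))}
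$$

are dense among square-integrable functions with mean zero. The derivative of $\mathcal S$ along such a path is $\mathbb E[a(P)\sigma(P)+b(P)\varphi(P)]$, which is the inner product of its score with $\psi$. Hence $\psi$ is the efficient influence function. ∎
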